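# Smoothed Auto-Regressive Independent Process Analysis: Most Small Multi-Dimensional Sources Are Recovered from O(D log D) Samples

Claude

*Autonomous unpublished manuscript*

**Abstract** Auto-Regressive Independent Process Analysis (AR-IPA) looks for independent multi-dimensional auto-regressive processes in an invertible $D$-dimensional mixture, when their number and dimensions are unknown. We analyze a method that consists of one complex, non-Hermitian eigendecomposition followed by thresholding. We assume stationary, uniformly stable, first-order processes of bounded dimension, driven by sub-Gaussian noise, whose predictive matrices are drawn independently from bounded densities. A single trajectory of length $T=O(D\log D)$ then suffices. With any prescribed constant probability, a given source of dimension at least two is returned with its exact dimension and with subspace error $O(\sqrt{D\log D/T})$. Neither Independent Component Analysis nor an entropy condition is used. For Gaussian noise, we prove that this error is optimal up to the logarithm, and that one-dimensional sources require $\Omega(D^2)$ samples.

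**Key words** Independent Process Analysis, auto-regressive processes, sample complexity, eigenvector localization

## Originality and Contribution

When there are many small hidden processes, some of them have almost the same dynamics. With nearly linearly many samples, the estimation error of the predictive matrix is far larger than these differences, so the usual perturbation bounds say nothing. We prove that, for smoothed dynamics of bounded dimension, most multi-dimensional sources can still be separated. The idea is to use their time irreversibility to spread the eigenvalues over the complex plane. To our knowledge, this is the first guarantee for AR-IPA with a nearly linear sample size.

## 1 Introduction

Independent Component Analysis (ICA) recovers independent scalar signals from their linear mixtures. In Independent Subspace Analysis (ISA), only groups of signals are independent [1]. AR-IPA gives each group its own auto-regressive (AR) dynamics [2]. In practice, one rarely knows how many groups there are or how large they are.

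Szabó, Póczos and Lőrincz [3] proposed a way to avoid searching over all groupings; see also [4]. They fit an AR model, apply ICA to its innovation, and join two coordinates if the predictive matrix couples them above a threshold. This relies on the separation principle, which says that each ICA coordinate belongs to a single source. The principle is proved in [3,5] under an entropy condition on the noise. The experiments in [3] show an error that decays as a power of $T$, and a range of good thresholds that widens with $T$. They leave open how many samples the problem needs. The ICA step is a likely bottleneck: for i.i.d. data, there is evidence that efficient ICA needs about $D^2$ samples [6].

Other methods use lagged covariances alone [7,8]. Their multi-dimensional versions have been analyzed for fixed $D$ and large $T$ [9]. Unknown block sizes can be handled by joint block diagonalization [10,11,12]. The method closest to ours is that of Chang, Guo and Yao [13], who diagonalize a symmetric matrix built from lagged covariances and then group the outputs by cross-correlation.

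The guarantees in [11,12,13] compare the estimation error with a gap between the sources. Without further structure, the error has norm of order $\sqrt{D/T}$. Among $D$ bounded real eigenvalues, most gaps are $O(1/D)$, so this comparison asks for $T\gtrsim D^3$. Even the distances between whole blocks of bounded size shrink as a power of $D$. Thus no such comparison reaches nearly linear sample sizes.

We work with uniformly stable first-order sources of bounded dimension, sub-Gaussian noise, and independent predictive matrices with bounded densities. Our results are the following.

1. For $T\ge CD\log D$, each source of dimension at least two has, with probability close to one, its own eigenvectors in a *twisted* predictive matrix (Theorem 1).
2. The grouping rule of [3], applied to these eigenvectors, finds that source and its dimension (Theorem 2).
3. For Gaussian noise, the resulting error is optimal up to a factor $O(\sqrt{\log D})$. If instead all sources are scalar and Gaussian, every method needs $\Omega(D^2)$ samples (Theorem 3).

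Several ideas come from elsewhere. Complex eigenvalues appear in the eigenmode analysis of AR models [14] and in Fourier PCA [15]. Asymmetry is known to help in low-rank estimation [16]. De Tomasi and Khaymovich [17] found that complex diagonal disorder favors localized eigenvectors in a random matrix model; this is the mechanism we use. Combining a Schur complement with an average over the local disorder is classical in localization theory [18,19]. Quadratic small-ball estimates for non-real shifts of real random matrices appear in [20]. Here we need such an estimate for the twisted matrix, and it must survive the bias caused by using one dependent trajectory.

Section 2 defines the model. Section 3 states the theorems and the algorithm. Examples are given in Section 4, followed by a discussion in Section 5 and conclusions in Section 6. The proofs are in the Appendix.

## 2 The AR-IPA Model

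We give the equations and assumptions (Section 2.1), and then the error measure (Section 2.2). The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. The superscripts $\top$ and $*$ denote transpose and conjugate transpose.

### 2.1 The AR-IPA Equations

There are $M\ge2$ hidden processes $s^m(t)\in\mathbb R^{d_m}$, of total dimension $D=\sum_m d_m$:

$$s^m(t+1)=F^ms^m(t)+e^m(t),\qquad z(t)=A\,[s^1(t);\dots;s^M(t)]. \tag{1}$$

The mixing matrix $A$ is any invertible matrix. We observe $z(0),\dots,z(T)$. Given $F^m$, the process $s^m$ is stationary and centered, and it is normalized to have identity covariance. Hence $F^m$ is also its lag-one covariance. Put $F=\operatorname{blockdiag}(F^1,\dots,F^M)$.

We fix constants $d,\rho,\kappa,L$ and assume the following.

- **(A1)** $d_m\le d$ and $\|F^m\|\le\rho<1$ for every $m$.
- **(A2)** The pairs $(F^m,e^m)$ are independent over $m$. Given $F^m$, the vectors $e^m(t)$ are i.i.d. and centered, and $E[\exp\langle x,e^m(t)\rangle\mid F^m]\le\exp(\kappa^2|x|^2/2)$ for all $x$.
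- **(A3)** If $d_m\ge2$, then $F^m$ has a Lebesgue density bounded by $L$.

Probabilities refer to both the dynamics and the noise. The algorithm knows none of $M,d_m,d,\rho,\kappa,L$.

*Note 1* Condition (A3) is a smoothed-analysis assumption in the sense of [21]. An adversary may choose arbitrary matrices of norm at most $\rho-r$, even identical ones. Each is then perturbed independently and uniformly in a ball of fixed radius $r$. Any number of scalar sources with arbitrary coefficients in $[-\rho,\rho]$ may also be present.

*Note 2* In [3] the noise is whitened, rather than the source. If $F_0$ is the predictive matrix in that normalization, put $R=\sum_{k\ge0}F_0^k(F_0^\top)^k$. Our matrix is $F^m=R^{-1/2}F_0R^{1/2}$, and $R^{-1}=I-F^m(F^m)^\top$. Each matrix is thus a smooth function of the other. Bounded densities on a compact set of stable matrices $F_0$ therefore give (A3) and the norm bound in (A1).

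### 2.2 Ambiguities and the Error Measure

Neither the order of the sources nor the basis within a source can be identified. We therefore estimate a source by a subspace $\hat E\subset\mathbb R^D$ of demixing vectors. A vector $w\in\hat E$ produces the signal $w^\top z=(A^\top w)^\top s$.

Let $\Pi_m$ project onto the coordinates of $s^m$, and let $\Pi_E$ be the orthogonal projection onto a subspace $E$. Define

$$\operatorname{err}_m(\hat E)=\|\Pi_{A^\top\hat E}-\Pi_m\|. \tag{2}$$

An error below one forces $\dim\hat E=d_m$. Throughout, we write

$$\zeta=\sqrt{D\log D/T}.$$

## 3 Localization Theorem and Consequences

We define the twisted matrix (Section 3.1) and describe its eigenvectors (Section 3.2). The algorithm follows in Section 3.3, and the lower bounds in Section 3.4.

### 3.1 The Twisted Predictive Matrix

The least squares predictive matrix of the whitened observation is

$$\hat F=\hat R_0^{-1/2}\hat R_1\hat R_0^{-1/2},\qquad \hat R_k=\frac1T\sum_{t=0}^{T-1}z(t+k)z(t)^\top\quad(k=0,1). \tag{3}$$

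**Definition 1** The *twist* of a real square matrix $B$ is

$$\mathcal N(B)=\frac{B+B^\top}{2}+\beta\,\frac{B-B^\top}{2},\qquad \beta=e^{\mathrm i\pi/4}. \tag{4}$$

The twist preserves block-diagonal form, and $\|\mathcal N(B)\|\le2\|B\|$.

Let $\hat R_0^s$ and $\hat F^s$ be the matrices (3) computed from the sources. Then $O=\hat R_0^{-1/2}A(\hat R_0^s)^{1/2}$ is orthogonal, and

$$\hat F=O\hat F^sO^\top,\qquad A^\top\hat R_0^{-1/2}O=(\hat R_0^s)^{-1/2}. \tag{5}$$

It is therefore enough to study $A=I$.

### 3.2 The Localization Theorem

**Theorem 1 (Localization)** *Assume (A1)–(A3) and $A=I$. For every $\varepsilon\in(0,1)$ there is $C=C(\varepsilon,d,\rho,\kappa,L)$ with the following property. Let $T\ge CD\log D$, and fix $m$ with $d_m\ge2$.*

*With probability at least $1-\varepsilon$, the matrix $\mathcal N(\hat F)$ is defined and has $d_m$ distinct, algebraically simple eigenvalues whose right and left unit eigenvectors are within $C\zeta$ of those of $\mathcal N(F^m)$. The latter are padded with zeros, and phases are chosen suitably.*

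The proof is in Appendix A. No minimal distance between the dynamics of different sources is assumed.

### 3.3 Non-combinatorial AR-IPA Algorithm Using the Localization Theorem

Given a threshold $\tau$, proceed as follows.

1. Compute $\hat F$ from (3).
2. Compute a maximal linearly independent family of unit right eigenvectors $v_i$ of $\mathcal N(\hat F)$.
3. Join $i$ and $j$ if $\max(|v_i^*\hat Fv_j|,|v_j^*\hat Fv_i|)>\tau$. Find the connected components.
4. For each component $\mathcal I$, let $U_{\mathcal I}$ be spanned by the $|\mathcal I|$ leading eigenvectors of $\operatorname{Re}\sum_{i\in\mathcal I}v_iv_i^*$. Return $\hat R_0^{-1/2}U_{\mathcal I}$.

Step 3 is the gathering procedure of [3], with eigenvectors in place of ICA coordinates. Step 4 is a singular value decomposition of a $D\times2|\mathcal I|$ matrix. With the customary operation counts for dense decompositions, the total cost is $O(TD^2+D^3)$.

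**Theorem 2 (Recovery)** *Assume (A1)–(A3), and let $A$ be any invertible matrix. For every $\varepsilon\in(0,1)$ there are $C,\tau_0>0$, depending only on $\varepsilon,d,\rho,\kappa,L$, with the following property. Let $T\ge CD\log D$, and fix $m$ with $d_m\ge2$.*

*With probability at least $1-\varepsilon$, for all thresholds $\tau\in[C\zeta,\tau_0]$, one of the returned subspaces satisfies*

$$\dim\hat E=d_m,\qquad \operatorname{err}_m(\hat E)\le C\sqrt{\frac{D\log D}{T}}. \tag{6}$$

The threshold can be chosen without knowing the constants.

**Corollary 1** *Assume (A1)–(A3) with fixed constants, and let all $d_m\ge2$. Use $\tau=\sqrt\zeta$, and let $T/(D\log D)\to\infty$. Then the fraction of sources returned with their exact dimension and with error at most $\sqrt\zeta$ tends to one in probability. The number $\hat M$ of returned subspaces satisfies $\hat M/M\to1$ in probability.*

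### 3.4 Necessary Sample Sizes

**Theorem 3 (Lower bounds)** *Assume (A1) and (A2), with Gaussian noise. Consider any estimator that returns at most $D$ subspaces. It may know all the matrices $F^m$.*

*(i) There are $c>0$ and $D_0$, depending only on $d,\rho$, such that for $D\ge D_0$ and every $m$ the following holds for some orthogonal $A$. With probability at least $1/2$, every returned subspace has*

$$\operatorname{err}_m(\hat E)>c\min\{1,\sqrt{D/T}\}.$$

*(ii) Suppose that all sources are scalar, with any fixed coefficients in $[-\rho,\rho]$. For some orthogonal $A$, the expected number of sources recovered with error below $1/3$ is at most $D/2+C_\rho\sqrt T$.*

The proof is in Appendix B. Table 1 summarizes the results.

| Sources | Sufficient | Necessary for Gaussian noise |
|---|---|---|
| $2\le d_m\le d$, under (A1)–(A3) | $O(D\log D)$ | $\Omega(D)$ |
| All scalar | not treated | $\Omega(D^2)$ |

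Table 1: Samples for recovering each source with probability $0.9$ and a small constant error.

## 4 Illustrations

The examples below are analytic. We report no simulations.

### 4.1 Two-dimensional Sources

In a suitable orthonormal basis, a two-dimensional predictive matrix is

$$F^m=\begin{bmatrix}a+h&\omega\\-\omega&a-h\end{bmatrix}.$$

For a general parameter $\beta$ in (4), its twist has the eigenvalues $a\pm\sqrt{h^2-\beta^2\omega^2}$.

- Symmetrization ($\beta=0$) and the Hermitian choice ($\beta=\mathrm i$) always give real eigenvalues.
- The untwisted matrix ($\beta=1$) gives real eigenvalues whenever $|h|\ge|\omega|$.
- Our choice ($\beta^2=\mathrm i$) gives non-real eigenvalues whenever $\omega\ne0$.

The condition $\omega\ne0$ says that reversing time changes the lag-one covariance. A scalar source never has this property.

### 4.2 The Origin of the Logarithm

The following heuristic is not used in the proofs. To first order, the squared error of the $i$th eigenvector is about $T^{-1}\sum_{j\ne i}|\mu_i-\mu_j|^{-2}$, where the $\mu_j$ are the population eigenvalues. For $D$ points spread over an interval, the sum is typically of order $D^2$. For $D$ points spread over a planar region, it is of order $D\log D$.

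### 4.3 Noise Distributions

Every uniformly bounded noise is sub-Gaussian. This includes the *mosaic* and *3D-geom* noises of [3], the second of which lies outside the sufficient conditions given there. Any number of Gaussian noises is also allowed.

Under (A1)–(A3), our algorithm has provable versions of the two effects observed in [3]. Its error bound decays as $T^{-1/2}$, and the ratio between the ends of the guaranteed threshold interval grows as $\sqrt{T/(D\log D)}$.

## 5 Discussion

The main difficulty is that the other sources can shift an eigenvalue by much more than the eigenvalue spacing. We do not estimate or remove this bias. Once the other sources are fixed, the bias is a small smooth function of $F^m$, and Lemma 2 holds uniformly over the functions that arise. The shifted eigenvalues therefore remain spread over the plane. This is why the algorithm needs neither sample splitting nor thinning of the trajectory.

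The results have the following limits.

1. They recover each multi-dimensional source with probability $1-\varepsilon$, and hence most such sources. They do not give simultaneous recovery of all of them.
2. The constants come from compactness arguments and are not explicit. Growing block dimensions are not covered.
3. A factor $\log D$ separates the upper and lower sample bounds.
4. The lower bounds concern Gaussian noise. Non-Gaussianity can supply additional information.

## 6 Conclusions

For stable, smoothed AR sources of bounded dimension with sub-Gaussian noise, most multi-dimensional sources can be found from $O(D\log D)$ observations. One eigendecomposition and one thresholding step suffice, without knowledge of the number or dimensions of the sources. Scalar Gaussian sources need quadratically many observations. In this setting, multi-dimensionality makes blind separation easier.

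## Appendix

The letters $C,c$ denote positive constants that may change from line to line. They depend only on $d,\rho,\kappa,L$, and on $\delta$ or $\varepsilon$ once these are fixed. The inverse of a singular matrix is assigned infinite norm.

## A The Localization Theorem (Proof)

Take $A=I$ and put $X=T^{-1/2}[s(0),\dots,s(T)]$. Let $J_k$, for $k=0,1$, be the square matrix of order $T+1$ with ones at the positions $(t+k,t)$, $0\le t<T$, and zeros elsewhere. Then $\hat R_k=XJ_kX^\top$. Define

$$W(\lambda)=\mathcal N(J_1)-\lambda J_0,\qquad P(\lambda)=XW(\lambda)X^\top.$$

We have $\|W(\lambda)\|\le6$ for $|\lambda|\le4$. When $\hat R_0$ is invertible,

$$P(\lambda)=\hat R_0^{1/2}\bigl(\mathcal N(\hat F)-\lambda I\bigr)\hat R_0^{1/2}. \tag{7}$$

For a given source $m$, let $Y$ consist of its rows in $X$, and let $Z$ consist of the other rows. Then $(F^m,Y)$ is independent of $Z$. After reordering,

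$$P=\begin{bmatrix}P_{11}&P_{12}\\P_{21}&P'\end{bmatrix}
=\begin{bmatrix}YWY^\top&YWZ^\top\\ZWY^\top&ZWZ^\top\end{bmatrix}. \tag{8}$$

For a square matrix $\Phi$, write $\Phi^{[k]}=\Phi^k$ if $k\ge0$, and $\Phi^{[k]}=(\Phi^\top)^{-k}$ if $k<0$. For a matrix $B$ of order $T+1$, put $t_k(B)=T^{-1}\sum_tB_{t+k,t}$. Since shift matrices have norm at most one,

$$|t_k(B)|\le\|B\|_1/T. \tag{9}$$

### A.1 Quadratic Forms

**Lemma 1** *Condition on the predictive matrices, and let $B$ be deterministic.*

*(a) If $B$ is real, $\|B\|\le1$ and $1\le u\le T/D$, then with probability at least $1-e^{-u}$,*

$$\|XBX^\top-E[XBX^\top]\|\le C\sqrt{uD/T}.$$

*(b) For complex $B$,*

$$E[YBY^\top]=\sum_kt_k(B)(F^m)^{[k]},\qquad
\bigl(E\|YBY^\top-E[YBY^\top]\|^4\bigr)^{1/4}\le C\|B\|_2/T.$$

*In particular, $(E\|YBY^\top\|^4)^{1/4}\le C\|B\|_1/T$.*

*Proof* Let $\xi$ concatenate independent centered sub-Gaussian vectors $\xi_i$ of dimension at most $d$, as in (A2). For real $Q$, the Hanson–Wright inequality

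$$\Pr\bigl(|\xi^\top Q\xi-E\xi^\top Q\xi|>x\bigr)\le
C\exp\left[-c\min\left(\frac{x^2}{\|Q\|_2^2},\frac{x}{\|Q\|}\right)\right] \tag{10}$$

holds. The proof in [22] applies to vectors as follows.

The terms $\xi_i^\top Q_{ii}\xi_i$ are independent and have sub-exponential norms at most $C\|Q_{ii}\|$, so Bernstein's inequality handles them. The remaining sum is four times the average of $\sum_{i\in\mathcal I,j\notin\mathcal I}\xi_i^\top Q_{ij}\xi_j$ over a uniform random subset $\mathcal I$. Apply Jensen's inequality to its moment generating function. Then use (A2) twice to replace the two independent groups by Gaussian vectors. This gives the bound $\exp(C\theta^2\|Q\|_2^2)$ for arguments $|\theta|\le c/\|Q\|$, and (10) follows. Infinite sequences are obtained by truncation.

The trajectory is a linear image of the noise sequence under a map of norm at most $(1-\rho)^{-1}$. For unit $x,y$, the quadratic form $x^\top XBX^\top y$ therefore has $\|Q\|\le C/T$ and $\|Q\|_2^2\le C/T$. A union bound over two $1/4$-nets, each of size at most $9^D$, proves (a).

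The mean in (b) follows from $E[s^m(t+k)s^m(t)^\top]=(F^m)^{[k]}$. The real and imaginary parts of each entry of $YBY^\top$ are quadratic forms with $\|Q\|_2\le C\|B\|_2/T$. Integrating (10) gives the moment bound. The last claim follows from (9) and (A1). ∎

### A.2 Small Singular Values of One Block

For $0<\delta<1$ and a bounded complex sequence $w=(w_k)_{k\in\mathbb Z}$, define

$$\Omega_\delta=\{\lambda:|\lambda|\le3,\ |\operatorname{Im}\lambda|\ge\delta\},\qquad
\Psi(\Phi,\lambda,w)=\mathcal N(\Phi)-\lambda I-\sum_kw_k\Phi^{[k]}.$$

**Lemma 2** *For each $\delta$ there are $\gamma,C>0$ such that, for every $m$, every $\lambda\in\Omega_\delta$ and every deterministic $w$ with $\|w\|_\infty\le\gamma$,*

$$\Pr\bigl(\sigma_{\min}(\Psi(F^m,\lambda,w))\le r\bigr)\le Cr^2\qquad(r>0). \tag{11}$$

*Proof* On the ball $\|\Phi\|\le(1+\rho)/2$, the map $\Phi\mapsto\sum_kw_k\Phi^{[k]}$ has $C^1$ norm at most $C\|w\|_\infty$. If $d_m=1$, then $|\Psi|\ge\delta/2$ for small $\gamma$, which proves (11).

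Let $n=d_m\ge2$. By (A3), it suffices to bound the Lebesgue measure of the corresponding set of matrices $\Phi$. By compactness, it suffices to do so near a fixed $\Phi_0$ with $\|\Phi_0\|\le\rho$, uniformly for $(\lambda,w)$ near $(\lambda_0,0)$, where $\lambda_0\in\Omega_\delta$.

Let $j$ be the corank of $\Psi_0=\mathcal N(\Phi_0)-\lambda_0I$. The case $j=0$ is immediate. Otherwise choose $U,V\in\mathbb C^{n\times j}$ with orthonormal columns such that $U^*\Psi_0=0$ and $\Psi_0V=0$. We claim that the real-linear map

$$\mathbb R^{n\times n}\ni B\longmapsto U^*\mathcal N(B)V\in\mathbb C^{j\times j} \tag{12}$$

is onto.

If it is not, there is a nonzero matrix $Q=VQ_0U^*$ with $\operatorname{Im}\operatorname{tr}(Q\mathcal N(B))=0$ for all real $B$. Split $Q=Q_s+Q_a$ and $\Phi_0=H+K$ into symmetric and antisymmetric parts under $\top$. Testing with symmetric $B$ shows that $Q_s$ is real. Testing with antisymmetric $B$ shows that $\beta Q_a$ is real.

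Write $\{B,B'\}=BB'+B'B$. By the choice of $U$ and $V$,

$$\{H+\beta K,\;Q_s+Q_a\}=2\lambda_0(Q_s+Q_a).$$

The symmetric part of this identity is

$$\{H,Q_s\}+\{K,\beta Q_a\}=2\lambda_0Q_s.$$

The left side is real and $\lambda_0$ is not, so $Q_s=0$. The antisymmetric part, multiplied by $\beta$, now reads $\{H,\beta Q_a\}=2\lambda_0\beta Q_a$. For the same reason $Q_a=0$. This contradiction proves the claim.

Choose fixed unitary bases on the left and right in which $\Psi_0$ consists of an invertible block and a zero block of order $j$. Near the base point, let $\Sigma(\Phi,\lambda,w)\in\mathbb C^{j\times j}$ be the Schur complement of the invertible block in $\Psi$. The block inverse formula gives $\sigma_{\min}(\Sigma)\le C\sigma_{\min}(\Psi)$ there.

The derivative of $\Sigma$ in $\Phi$ at the base point is (12). Add $n^2-2j^2$ real linear coordinates to $\Sigma$ so that the resulting map has an invertible derivative. On a small ball around $\Phi_0$, and for $(\lambda,w)$ near $(\lambda_0,0)$, its derivative stays close to this invertible matrix. The map is therefore injective on the ball, with uniformly bounded image and with Jacobian uniformly bounded below.

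Finally, in a bounded subset of $\mathbb C^{j\times j}$, the set $\{\sigma_{\min}\le r\}$ has volume $O(r^2)$. Indeed, some column lies within $\sqrt j\,r$ of the complex span of the others, and this span has real codimension at least two. A change of variables completes the proof. ∎

### A.3 The Inverse of the Sample Matrix

**Lemma 3** *For each $\delta$ there is $C$ such that, if $\lambda\in\Omega_\delta$, $\Lambda\ge D$ and $T\ge C\Lambda$, then*

$$\Pr\bigl(\|X\|\le2,\ \|P(\lambda)^{-1}\|_2^2>\Lambda\bigr)\le C\,\frac{D\log\Lambda}{\Lambda}. \tag{13}$$

*The same bound holds with $(Z,P')$ in place of $(X,P)$.*

*Proof* Put $\eta_0=\Lambda^{-1/2}$ and $h(\eta)=\operatorname{tr}(P^*P+\eta^2I)^{-1}$. Define $h_m$ in the same way from the matrix $P'$ obtained by deleting source $m$.

Deleting columns cannot increase this trace, by interlacing. Deleting $d_m$ rows then changes the Gram matrix by a matrix of rank at most $d$. Hence

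$$h_m(\eta)\le h(\eta)+d\eta^{-2}. \tag{14}$$

Define

$$\eta_*=\min\{\eta\ge\eta_0:h(\eta)\le\Lambda/2\},\qquad
\eta_m=\min\{\eta\ge\eta_0:h_m(\eta)\le(d+1)\Lambda\}.$$

The number $\eta_m$ depends only on the sources other than $m$. By (14), $\eta_m\le\eta_*$. Writing $[\cdot]_{mm}$ for the diagonal block of source $m$, monotonicity gives

$$\min\{h(\eta_0),\Lambda/2\}=h(\eta_*)\le\sum_m\operatorname{tr}\bigl[(P^*P+\eta_m^2I)^{-1}\bigr]_{mm}. \tag{15}$$

We bound one summand. Condition on $Z$, with $\|Z\|\le2$, and set

$$\eta=\eta_m,\qquad \Gamma=(P'^*P'+\eta^2I)^{-1},\qquad G=\Gamma P'^*,\qquad S=P_{11}-P_{12}GP_{21}.$$

Then $I-GP'=\eta^2\Gamma$ and $GG^*+\eta^2\Gamma^2=\Gamma$. For $v=[x;y]$, it follows that

$$Sx=[\,I,\ -P_{12}G\,]Pv-\eta^2P_{12}\Gamma y.$$

Put $\chi=\|P_{12}\Gamma P_{12}^*\|$. The block row $[I,-P_{12}G,-\eta P_{12}\Gamma]$ has squared norm $1+\chi$. Therefore

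$$|Sx|^2+\eta^2|x|^2\le(1+\chi)\bigl(|Pv|^2+\eta^2|v|^2\bigr).$$

Minimize over $y$ and invert the resulting quadratic forms in $x$. This yields

$$\bigl[(P^*P+\eta^2I)^{-1}\bigr]_{mm}\preceq(1+\chi)(S^*S+\eta^2I)^{-1}. \tag{16}$$

Now $S=Y(W-B)Y^\top$, where $B=WZ^\top GZW$ depends only on $Z$. Since $\|G\|_2^2\le\operatorname{tr}\Gamma\le(d+1)\Lambda$ and $\operatorname{rank}B\le D\le\Lambda$, we have

$$\|B\|_1\le C\Lambda,\qquad \|W-B\|_2\le C\sqrt T.$$

Thus $w=(t_k(B))_k$ satisfies $\|w\|_\infty\le C\Lambda/T\le\gamma$. Write $S=\Psi(F^m,\lambda,w)+\Delta$. Lemma 1(b), applied to $W-B$ and to $WZ^\top\Gamma ZW^*$, gives

$$E[\|\Delta\|^4\mid Z,F^m]\le CT^{-2}\le C\eta_0^4,\qquad E[\chi^2\mid Z,F^m]\le C. \tag{17}$$

Let $\sigma=\sigma_{\min}(\Psi(F^m,\lambda,w))$. Since

$$\sigma+\eta_0\le(\sigma_{\min}(S)+\eta_0)(1+\|\Delta\|/\eta_0),$$

the trace of the right side of (16) is at most

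$$2d\,(1+\chi)(1+\|\Delta\|/\eta_0)^2(\sigma+\eta_0)^{-2}.$$

By (17) and the Cauchy–Schwarz inequality, its mean given $(Z,F^m)$ is at most $C(\sigma+\eta_0)^{-2}$. As $F^m$ is independent of $Z$, Lemma 2 gives

$$E[(\sigma+\eta_0)^{-2}\mid Z]\le\int_0^\infty\frac{2\min\{1,Cr^2\}}{(r+\eta_0)^3}\,dr\le C\log\Lambda.$$

The event $\|X\|\le2$ implies $\|Z\|\le2$ for every $m$. Summing in (15) and applying Markov's inequality, we obtain

$$\Pr\bigl(\|X\|\le2,\ h(\eta_0)\ge\Lambda/2\bigr)\le CD\log\Lambda/\Lambda.$$

If $h(\eta_0)<\Lambda/2$, then every singular value of $P$ exceeds $\eta_0$. In that case $\|P^{-1}\|_2^2\le2h(\eta_0)<\Lambda$. This proves (13). The same argument applies to any subfamily of the sources. ∎

### A.4 Generic Blocks

Call $\Phi\in\mathbb R^{n\times n}$ *generic* if the following two conditions hold.

- The eigenvalues $\mu_1,\dots,\mu_n$ of $\mathcal N(\Phi)$ are distinct and non-real.
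- Only scalar complex matrices commute with both $\Phi$ and $\Phi^\top$.

**Lemma 4** *For $n\ge2$, the generic matrices form an open set of full measure. Let $\Phi$ be generic, and let $u_1,\dots,u_n$ be unit right eigenvectors of $\mathcal N(\Phi)$. Then the graph with edge weights $\max(|u_i^*\Phi u_j|,|u_j^*\Phi u_i|)$ is connected through its positive edges.*

*Proof* Openness is clear. Take $\Phi=H+K$, where $H=\operatorname{diag}(1,\dots,n)$, $K_{1j}=-K_{j1}=t$ for $j>1$, and the other entries of $K$ vanish. Second-order perturbation of simple eigenvalues gives

$$\mu_1=1+\mathrm it^2\sum_{j>1}\frac1{j-1}+O(t^3),\qquad
\mu_j=j-\frac{\mathrm it^2}{j-1}+O(t^3)\quad(j>1).$$

For small $t\ne0$, these eigenvalues are distinct, and none is the conjugate of itself or of another. A matrix commuting with $H$ is diagonal, and a diagonal matrix commuting with $K$ is scalar.

Consequently, none of the following polynomials in $\Phi$ vanishes identically:

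1. the discriminant of the characteristic polynomial of $\mathcal N(\Phi)$;
2. the resultant of the characteristic polynomials of $\mathcal N(\Phi)$ and $\overline{\mathcal N(\Phi)}$;
3. a suitable minor of order $n^2-1$ of the map $Q\mapsto([\Phi,Q],[\Phi^\top,Q])$.

Outside their zero sets, $\Phi$ is generic.

Suppose now that the graph has a partition with no positive edge between its two parts. For $i,j$ in different parts, $u_i^*\Phi u_j=u_i^*\Phi^\top u_j=0$. Hence $\mu_ju_i^*u_j=u_i^*\mathcal N(\Phi)u_j=0$, and $\mu_j\ne0$. The spans of the two parts are therefore orthogonal complements, each invariant under $\Phi$ and $\Phi^\top$. The projection onto either span contradicts genericity. ∎

### A.5 Proof of Theorem 1

Write $\Phi=F^m$ and $n=d_m$.

**Step 1: Two preliminary events.** By Lemma 4 and (A3), there is a compact set $\mathcal K$ of generic matrices of norm at most $\rho$ such that $\Pr(\Phi\notin\mathcal K)\le\varepsilon/4$. It depends only on $n,\rho,L,\varepsilon$. By compactness, there are $\delta,\tau_0>0$ such that the following hold on $\mathcal K$.

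- $|\operatorname{Im}\mu_j|\ge2\delta$, and $|\mu_i-\mu_j|\ge4\delta$ for $i\ne j$.
- The matrices of right and left unit eigenvectors have uniformly bounded inverses.
- The edges of weight at least $2\tau_0$ connect the graph of Lemma 4.

Apply Lemma 1(a) to $I,J_0,J_1$, with $u=\log(12/\varepsilon)$. If $\zeta$ is small enough, then with probability at least $1-\varepsilon/4$,

$$\|X\|\le2,\qquad \|\hat R_0-I\|\le C\zeta,\qquad \|\hat F-F\|\le C\zeta. \tag{18}$$

Put $\Lambda=aD\log D$ and $r_0=(8\sqrt\Lambda)^{-1}$, where $a\ge2$ is fixed in Step 3. Throughout, $T/\Lambda$ exceeds a sufficiently large constant. The constants in Steps 2 and 3 do not depend on $a$.

**Step 2: The bias.** Condition on $Z$, with $\|Z\|\le2$. Define

$$\mathcal G=\{\lambda\in\Omega_\delta:\|P'(\lambda)^{-1}\|_2^2\le\Lambda\},\qquad
\mathcal G^+=\{|\lambda|\le4:\|P'(\lambda)^{-1}\|_2^2\le4\Lambda\}.$$

Since $\|ZJ_0Z^\top\|\le4$, a Neumann series shows that $\mathcal G^+$ contains the closed disc of radius $r_0$ around each point of $\mathcal G$. On $\mathcal G^+$, put

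$$B(\lambda)=W(\lambda)Z^\top P'(\lambda)^{-1}ZW(\lambda),\qquad w_k(\lambda)=t_k(B(\lambda)).$$

There we have $\|P'(\lambda)^{-1}\|_1\le2\sqrt{D\Lambda}\le2\Lambda$, and

$$P'(\lambda)^{-1}-P'(\lambda')^{-1}=(\lambda-\lambda')P'(\lambda)^{-1}ZJ_0Z^\top P'(\lambda')^{-1}.$$

The trace norm of a product is at most the product of the Frobenius norms. Hence, for all $\lambda,\lambda'\in\mathcal G^+$,

$$\|B(\lambda)\|_1\le C\Lambda,\qquad \|B(\lambda)-B(\lambda')\|_1\le C\Lambda|\lambda-\lambda'|.$$

Extend the real and imaginary parts of each $w_k$ to $\mathbb C$ by the Lipschitz extension formula $\inf_{\lambda'\in\mathcal G^+}(f(\lambda')+\operatorname{Lip}(f)|\lambda-\lambda'|)$, and truncate them at their original bounds. Take $w=0$ if $\mathcal G^+$ is empty. By (9), the resulting map $w:\mathbb C\to\ell^\infty$ has supremum norm and Lipschitz constant at most $\theta=C\Lambda/T$. It depends only on $Z$. Set

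$$\mathcal E(\lambda)=\sum_kw_k(\lambda)\Phi^{[k]},\qquad
\bar S(\lambda)=\mathcal N(\Phi)-\lambda I-\mathcal E(\lambda).$$

The norm and the Lipschitz constant of $\mathcal E$ are at most $C\theta$.

**Step 3: The shifted eigenvalues lie in $\mathcal G$.** Let $\Phi\in\mathcal K$. For small $\theta$, the matrix $\mathcal N(\Phi)-\mathcal E(\lambda)$ has exactly one eigenvalue within $C\theta\le\delta$ of $\mu_j$. As a function of $\lambda$, this eigenvalue has Lipschitz constant $C\theta<1$. Its unique fixed point $\lambda_j$ satisfies

$$\lambda_j\in\Omega_\delta,\qquad |\lambda_j-\mu_j|\le\delta,\qquad \det\bar S(\lambda_j)=0.$$

If $|\lambda_j-\lambda|\le r$, then $\sigma_{\min}(\bar S(\lambda))\le2r$. For fixed $\lambda\in\Omega_\delta$, Lemma 2 therefore gives

$$\Pr(\Phi\in\mathcal K,\ |\lambda_j-\lambda|\le r\mid Z)\le Cr^2.$$

Covering by discs shows that the conditional law of $\lambda_j$, restricted to the event $\Phi\in\mathcal K$, is bounded by $C$ times planar Lebesgue measure. By Fubini's theorem and Lemma 3,

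$$\begin{aligned}
\Pr(\|Z\|\le2,\ \Phi\in\mathcal K,\ \lambda_j\notin\mathcal G\text{ for some }j)
&\le C\,E\bigl[\mathbf 1_{\|Z\|\le2}\operatorname{area}(\Omega_\delta\setminus\mathcal G)\bigr]\\
&\le C\frac{D\log\Lambda}{\Lambda}\le C\frac{\log a}{a}.
\end{aligned}$$

Fix $a$ so that this is at most $\varepsilon/4$ and $r_0\le\delta$. From now on, $\sqrt{\Lambda/T}\le C\zeta$.

**Step 4: Fluctuations.** Condition on $(Z,\Phi)$ with $\|Z\|\le2$, $\Phi\in\mathcal K$ and all $\lambda_j\in\mathcal G$. On the discs $|\lambda-\lambda_j|\le r_0$, the functions

$$S=P_{11}-P_{12}P'^{-1}P_{21},\qquad \Delta=S-\bar S,\qquad p=P'^{-1}P_{21},\qquad q=P_{12}P'^{-1}$$

are holomorphic, and $\bar S$ is the conditional mean of $S=Y(W-B)Y^\top$. The matrices $p^*p$ and $qq^*$ have the form $YB'Y^\top$ with $\|B'\|_1\le C\Lambda$. At each point of the discs, Lemma 1(b) gives

$$E\|\Delta\|^2\le C/T,\qquad E\|p\|^2+E\|q\|^2\le C\Lambda/T.$$

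By Cauchy's formula, the supremum of the norm of a holomorphic matrix function on a disc of radius $r_0/2$ is at most twice its average on the concentric circle of radius $r_0$. Markov's inequality now shows that, with conditional probability at least $1-\varepsilon/4$,

$$\|\Delta\|\le C/\sqrt T,\qquad \|p\|+\|q\|\le C\zeta \tag{19}$$

on all the discs $|\lambda-\lambda_j|\le r_0/2$.

The four exceptional events have total probability at most $\varepsilon$. We work outside them.

**Step 5: The sample eigenvectors.** Put $N_j=\mathcal N(\Phi)-\mathcal E(\lambda_j)$. This matrix has the simple eigenvalue $\lambda_j$. Its other eigenvalues are at distance at least $2\delta$ from $\lambda_j$, and its eigenbasis is uniformly well conditioned. On the circle $|\lambda-\lambda_j|=r_0/2$, we have

$$\|(N_j-\lambda I)^{-1}\|\le C/r_0,\qquad
\|S(\lambda)-(N_j-\lambda I)\|\le C\theta r_0+C/\sqrt T\le C\zeta r_0.$$

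For small $\zeta$, the straight-line homotopy from $N_j-\lambda I$ to $S(\lambda)$ is invertible on this circle. By the argument principle, $\det S$ has exactly one zero $\hat\lambda_j$ inside it, counted with multiplicity.

Since $\det P=\det P'\det S$, equation (7) shows that $\hat\lambda_j$ is an algebraically simple eigenvalue of $\mathcal N(\hat F)$. These eigenvalues are distinct, because $|\hat\lambda_j-\mu_j|\le3\delta/2$.

Let $x,y$ be unit right and left null vectors of $S(\hat\lambda_j)$. By (19),

$$\|S(\hat\lambda_j)-(\mathcal N(\Phi)-\hat\lambda_jI)\|\le C\zeta.$$

Also $|\hat\lambda_j-\mu_i|\ge2\delta$ for $i\ne j$. Expanding in the right and left eigenbases of $\mathcal N(\Phi)$ shows that, up to phases, $x$ and $y$ are within $C\zeta$ of the $j$th unit eigenvectors.

The right and left null vectors of $P(\hat\lambda_j)$ are $[x;-px]$ and $[y;-q^*y]$. Their lower parts have norm at most $C\zeta$. By (7), multiplying them by $\hat R_0^{1/2}=I+O(\zeta)$ gives the eigenvectors of $\mathcal N(\hat F)$. ∎

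### A.6 Proofs of Theorem 2 and Corollary 1

By (5), the graph and the errors of the algorithm do not depend on $A$. Take $A=I$ and work on the event constructed in Section A.5. Let $v_1,\dots,v_n$ be the right eigenvectors found there, and let $\ell_1,\dots,\ell_n$ be the left ones. Their eigenvalues are simple, so the algorithm selects $v_1,\dots,v_n$ up to phases.

Every other selected eigenvector $v$ belongs to a different eigenvalue. Hence $\ell_j^*v=0$ for all $j$. The $\ell_j$ are within $C\zeta$ of a well-conditioned basis of the coordinates of source $m$, so $|\Pi_mv|\le C\zeta$. Since $F$ is block-diagonal, (18) gives

$$\max(|v_j^*\hat Fv|,|v^*\hat Fv_j|)\le C\zeta.$$

Thus no edge leaves $\{1,\dots,n\}$ when $\tau\ge C\zeta$.

Inside this set, $|v_i^*\hat Fv_j|=|u_i^*\Phi u_j|+O(\zeta)$. For small $\zeta$, the set is therefore connected for every $\tau\le\tau_0$. So it is exactly one component.

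The matrix $\operatorname{Re}\sum_jv_jv_j^*$ is within $C\zeta$ of $\operatorname{Re}\sum_ju_ju_j^*$. The latter is supported on block $m$ and is at least $c\Pi_m$. By this spectral gap, the projection onto the $n$ leading eigenvectors of the former is within $C\zeta$ of $\Pi_m$. Multiplying the subspace by $\hat R_0^{-1/2}=I+O(\zeta)$ proves (6). ∎

For Corollary 1, fix $\varepsilon$. Eventually $C\zeta\le\sqrt\zeta\le\tau_0$. The number $k$ of sources not returned with error at most $\sqrt\zeta$ then has mean at most $\varepsilon M$. Since $\varepsilon$ is arbitrary, $k/M\to0$ in probability.

Once the error is below $1/2$, distinct recovered sources correspond to distinct components. At most $dk$ eigenvectors lie outside these components. Hence $M-k\le\hat M\le M-k+dk$. ∎

## B Necessary Sample Sizes (Proof)

Let $\mathbb P_F$ be the law of the stationary Gaussian trajectory with identity covariance and predictive matrix $F$. Two consecutive states have covariance $\left[\begin{smallmatrix}I&F^\top\\F&I\end{smallmatrix}\right]$, whose eigenvalues lie in $[1-\rho,1+\rho]$. The chain rule and the Gaussian relative entropy formula give

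$$\operatorname{KL}(\mathbb P_{F'}\|\mathbb P_F)\le C_\rho T\|F'-F\|_2^2\qquad(\|F\|,\|F'\|\le\rho). \tag{20}$$

For orthogonal $A$, the observation has law $\mathbb P_{AFA^\top}$, and $\operatorname{err}_m(\hat E)=\|\Pi_{\hat E}-A\Pi_mA^\top\|$.

### B.1 Sources of Bounded Dimension

Condition on $F$. Fix a unit vector $b$ in block $m$. For large $D$, the unit sphere orthogonal to this block contains a $1/2$-separated set $\mathcal U$ of size at least $e^{c_0D}$, where $c_0>0$ is absolute.

For $u\in\mathcal U$, let $A_u$ rotate $b$ towards $u$ by an angle $\alpha\le\pi/4$. The projections $A_u\Pi_mA_u^\top$ are more than $\alpha/4$ apart, and $\|A_uFA_u^\top-F\|_2\le C\alpha$.

Draw $u$ uniformly and use $A=A_u$. Let $p$ be the probability that some output has error at most $\alpha/8$. Each output is this close to at most one of the candidate subspaces. If the data instead had law $\mathbb P_F$, independently of $u$, the same event would have probability at most $D/|\mathcal U|$. The data processing inequality and (20) yield

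$$p\log(|\mathcal U|/D)-\log2\le CT\alpha^2.$$

Take $\alpha=c\min\{1,\sqrt{D/T}\}$ with $c$ small. Then $p\le1/2$ for $D\ge D_0$. Averaging over $F$ and choosing a worst $u$ proves Theorem 3(i). ∎

### B.2 Scalar Sources

Order the coefficients as $f_1\le\dots\le f_D$ and pair consecutive coordinates. Let $A$ rotate each pair by $0$ or $45^\circ$, independently and with equal probabilities.

Each pair has four candidate source lines. The projections onto any two distinct candidates are at distance at least $1/\sqrt2>2/3$. Say that a candidate is *hit* if some output is at distance less than $1/3$ from it. At most $D$ candidates are hit.

Let $\nu_j$ be the total variation distance between the laws of the data under the two choices for pair $j$. By (20), Pinsker's inequality and convexity,

$$\nu_j\le C_\rho\sqrt T\,(f_{2j}-f_{2j-1}).$$

For a candidate in pair $j$,

$$\Pr(\text{it is hit and is a true source line})\le\tfrac12\Pr(\text{it is hit})+\tfrac14\nu_j.$$

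Sum over the candidates and allow for one unpaired source. The expected number of recovered sources is at most $D/2+1+\sum_j\nu_j$. Since $\sum_j(f_{2j}-f_{2j-1})\le2$, this is at most $D/2+C_\rho\sqrt T$. Some fixed $A$ satisfies the same bound, which proves Theorem 3(ii). ∎
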